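# The exact price of stability for PCA in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** A representation of the data in dimension $s$, computed from a statistical sample, should lose little energy and should change little when the sample is redrawn. We determine exactly how far these two aims are compatible when nothing is assumed about spectral gaps. Given a tolerance on the reconstruction error, relative to the $r$ first principal components, we compute the smallest worst-case variance that an estimator can have in the large sample limit. The lower bound holds at every sample size, for arbitrary nonlinear encoders followed by linear decoders. It is attained, up to a dimension-free remainder and under a fourth moment assumption, by soft thresholding a robust estimate of the Gram operator.

In particular, the fluctuations can be made to vanish uniformly if and only if the reconstruction error may be multiplied by $(s+1)/(s+1-r)$. A single estimator achieves this factor for all $r\le s$, with a variance of the optimal order $s/n$.

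In appendix, we show that nonlinear decoders meet the same threshold, and that no fixed number of centers makes clustering stable.

**MSC 2020 subject classifications:** 62H25, 62C20, 62G35, 47A55.
**Keywords and phrases:** Principal Component Analysis, stability, bias-variance trade-off, soft thresholding, fixed point theorems, robust estimation.

## Contents

1. Introduction
2. Perturbation of soft-thresholded spectral projections
3. The statistical trade-off between accuracy and stability

Appendix A: Estimating the standard deviation in every direction
Appendix B: Nonlinear decoders and clusters
References

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in a real separable Hilbert space $\mathcal H$ of infinite dimension. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram operator $G=\mathbb E(\langle\,\cdot\,,X\rangle X)$, scaled so that $\mathbf{Tr}(G)\le1$. The projection on the $r$ first principal components has reconstruction error
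$$R_r(G)=\sum_{i>r}\lambda_i .$$
Its empirical version has nearly the same error, with or without a spectral gap (Reiß and Wahl [20]). The projection itself is another matter. It concentrates when the gap is large (Koltchinskii and Lounici [16]), but near a multiple eigenvalue two samples may give very different representations of the same point.

Giulini [11] argued that dimension reduction should be stable even without a gap, for instance when it is followed by clustering. She proposed to replace the projection by a Lipschitz function of a robust estimate of $G$, interpolating between the projections of ranks $r$ and $s$. Both ingredients can be treated with sharper tools: see Aleksandrov and Peller [2] for the functional calculus, and Abdalla and Zhivotovskiy [1] and Oliveira and Rico [19] for the estimation of $G$. The resulting bounds are still proportional to $(\lambda_r-\lambda_s)^{-1}$, and are void when these two eigenvalues meet. They do not tell whether some other method is stable for all distributions, or how much energy it would have to give up.

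We answer this question. Consider any estimated map $\widehat T:\mathcal H\to\mathcal H$, linear or not, whose values lie in a sample dependent subspace of dimension $s$. Its risk and its variance are
$$\mathcal R=\mathbb E\big(\|X-\widehat T(X)\|^2\big),\qquad \mathcal V=\tfrac12\,\mathbb E\big(\|\widehat T(X)-\widehat T'(X)\|^2\big),\tag{1.1}$$
where $\widehat T'$ comes from an independent sample and $X$ is a new observation. Fix $1\le r\le s$, $\rho\ge1$ and $\zeta\ge0$, and require that for all distributions
$$\mathcal R\le\rho\,R_r(G)+\zeta.\tag{1.2}$$
Our main result, Proposition 3.3, is that the smallest possible worst-case variance is, for large $n$,
$$v(\rho,\zeta)=\max_{m>s}\ \frac{s(m-s)}{m^2}\Big(1-\sqrt{W_m}\Big)^2,\qquad W_m=\min\Big\{1,\ \frac{\rho(m-r)+\zeta m-(m-s)}{s}\Big\}.\tag{1.3}$$
No estimator does better, at any sample size, even for Gaussian data in dimension $2s$. Conversely, an explicit estimator meets both (1.2) and (1.3) up to terms of order $\sqrt{s/n}$, under bounded kurtosis.

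Three cases show what the formula says.

- If $r=s$, $\rho=1$ and $\zeta=0$, then $v=1/4$. Any method as accurate as PCA has, for some distribution, fluctuations amounting to a quarter of the total energy.
- If $\rho=1$ and $\zeta=0$, then $v=\frac14\big(1-\sqrt{1-r/s}\big)^2$. This is about $0.021$ for $s=2r$, whereas the plain projection on $s$ components stays at $1/4$. No finite $s$ makes it zero.
- We have $v=0$ if and only if
$$\rho\Big(1-\frac r{s+1}\Big)+\zeta\ge1.\tag{1.4}$$
Stability thus costs exactly a factor $(s+1)/(s+1-r)$ on the reconstruction error, or alternatively a fraction $r/(s+1)$ of the total energy.

The closest earlier results are of three kinds. Ellis [9] showed by topological arguments that methods for fitting planes to data must have singularities. His results concern the singular set in the space of data sets, rather than risks and variances. In the theory of replicability, started by Impagliazzo, Lei, Pitassi and Sorrell [15], the Poincaré–Miranda theorem was used by Chase, Moran and Yehudayoff [6] and by Hopkins, Impagliazzo and Ye [14] to find distributions on which a given classifier is unstable. We borrow the idea of locating the bad distribution by a fixed point. Finally, Low [18] and Derumigny and Schmidt-Hieber [7] proved bias-variance trade-offs by information inequalities. Those bounds weaken as $n$ grows, whereas (1.3) does not depend on $n$.

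Our estimator is a form of singular value thresholding (Cai, Candès and Shen [4]), with a particular data dependent threshold. The factor $(s+1)/(s+1-r)$ is known as an upper bound for the related shrinkage used in streaming by Ghashami, Liberty, Phillips and Woodruff [10]. Woodruff and Zhou [21] study a different notion of stability, the total movement of a subspace along a stream.

The paper has two parts. Section 2 proves perturbation inequalities that involve no gap of any kind. Section 3 derives the statistical results and the matching lower bounds. Appendix A constructs the estimate of $G$ that we use, and Appendix B treats nonlinear decoders and clustering. The letter $C$ denotes numerical constants.

## 2. Perturbation of soft-thresholded spectral projections

Let $A$ and $B$ be nonnegative trace class operators on $\mathcal H$, and write
$$A=\sum_i\alpha_i^2\langle\,\cdot\,,p_i\rangle p_i,\qquad B=\sum_j\beta_j^2\langle\,\cdot\,,q_j\rangle q_j,$$
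with $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\beta_1\ge\beta_2\ge\dots\ge0$. If necessary, we complete $(p_i)$ and $(q_j)$ into orthonormal bases with vectors of the kernels, whose indices are regarded as larger than every integer. We measure the perturbation by
$$d(A,B)=\sup_{\|u\|=1}\Big|\,\|A^{1/2}u\|-\|B^{1/2}u\|\,\Big|.$$
As in [11], we work in the two bases at once, using the identity
$$\big\langle q_j,\big(f(A^{1/2})-g(B^{1/2})\big)p_i\big\rangle=\big(f(\alpha_i)-g(\beta_j)\big)\langle p_i,q_j\rangle.\tag{2.1}$$

**Proposition 2.1.** *Let $\varepsilon=d(A,B)$. Then $|\alpha_i-\beta_i|\le\varepsilon$ for every positive integer $i$, and*
$$\sum_{\min\{i,j\}\le s}(\alpha_i-\beta_j)^2\langle p_i,q_j\rangle^2\le38\,s\,\varepsilon^2 .$$

*Proof.* The first claim follows from the Courant–Fischer formula. For the second, it is enough by symmetry to bound by $19s\varepsilon^2$ the contribution of the pairs such that $\beta_j\le\alpha_i$.

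If such a pair has $j\le s<i$, then $0\le\alpha_i-\beta_j\le\alpha_j-\beta_j\le\varepsilon$. These pairs contribute at most $s\varepsilon^2$. It remains to prove that for each $i\le s$,
$$\sum_{j:\,\beta_j\le\alpha_i}(\alpha_i-\beta_j)^2\langle p_i,q_j\rangle^2\le18\,\varepsilon^2.\tag{2.2}$$
This is clear if $\alpha_i\le\varepsilon$, so assume that $\alpha_i>\varepsilon$.

Let $u$ be a unit vector in the closed span of $\{q_j:\beta_j\le\alpha_i\}$. The numbers $\|A^{1/2}p_i\|$ and $\|B^{1/2}u\|$ are at most $\alpha_i$, so that $\|B^{1/2}p_i\|$ and $\|A^{1/2}u\|$ are at most $2\alpha_i$. Hence, for $y=p_i\pm u$,
$$|\langle y,(A-B)y\rangle|\le\varepsilon\|y\|\big(\|A^{1/2}y\|+\|B^{1/2}y\|\big)\le6\alpha_i\varepsilon\|y\|.$$
As $\|p_i+u\|+\|p_i-u\|\le2\sqrt2$, polarization gives $|\langle u,(A-B)p_i\rangle|\le3\sqrt2\,\alpha_i\varepsilon$. Taking the supremum over $u$, we get
$$\sum_{j:\,\beta_j\le\alpha_i}(\alpha_i^2-\beta_j^2)^2\langle p_i,q_j\rangle^2\le18\,\alpha_i^2\varepsilon^2 .$$
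Since $\alpha_i^2-\beta_j^2\ge\alpha_i(\alpha_i-\beta_j)\ge0$ in this sum, (2.2) follows. □

We now define the representation. Fix $r,s,\rho,\zeta$, take $W_m$ from (1.3) for $m>s$, and put $W_s=0$ and $w_m=W_m-W_{m-1}$. The sequence $(W_m)_{m>s}$ is nonnegative, non-decreasing and concave, so that
$$w_m\ge0,\qquad\sum_{m>s}w_m\le1,\qquad w_{s+2}\ge w_{s+3}\ge\cdots.\tag{2.3}$$
Define
$$b(B)=\Big(\sum_{m>s}w_m\beta_m^2\Big)^{1/2},\qquad F(B)=\sum_{j\le s,\ \beta_j>0}\Big(1-\frac{b(B)}{\beta_j}\Big)\langle\,\cdot\,,q_j\rangle q_j .\tag{2.4}$$
Since $b(B)\le\beta_{s+1}$, we have $0\le F(B)\le\Pi_s(B)$, where $\Pi_s(B)$ is the orthogonal projector on $\mathbf{span}\{q_1,\dots,q_s\}$. Ties between eigenvalues may be broken in any way.

The weights are chosen to match the tolerance (1.2). Indeed, summation by parts gives
$$R_s(A)+s\,b(A)^2=\sum_{m>s}(m-s+sW_m)(\alpha_m^2-\alpha_{m+1}^2)\le\rho R_r(A)+\zeta\,\mathbf{Tr}(A),\tag{2.5}$$
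because $m-s+sW_m\le\rho(m-r)+\zeta m$.

The next proposition isolates the only part of $F(B)A^{1/2}$ that may be unstable.

**Proposition 2.2.** *Put $a=\alpha_{s+1}$, $b=b(A)$, $\Pi=\Pi_s(B)$ and $e=\sqrt s\,d(A,B)$. Then*
$$\big\|F(B)A^{1/2}-(A^{1/2}-a)_+-(a-b)\Pi\big\|_{\mathtt{HS}}\le16\,e,\tag{2.6}$$
$$\big\|(a-A^{1/2})_+\,\Pi\big\|_{\mathtt{HS}}\le8\,e.\tag{2.7}$$

*Proof.* Let $\varepsilon=d(A,B)$, $a'=\beta_{s+1}$ and $b'=b(B)$. By Proposition 2.1 and (2.3), both $|a-a'|$ and $|b-b'|$ are at most $\varepsilon$. Moreover
$$F(B)B^{1/2}=(B^{1/2}-a')_++(a'-b')\Pi .$$
The operator in (2.6) is therefore the sum of
$$F(B)(A^{1/2}-B^{1/2}),\qquad(B^{1/2}-a')_+-(A^{1/2}-a)_+,\qquad(a'-b'-a+b)\Pi .$$
By (2.1) and Proposition 2.1, the first term has norm at most $\sqrt{38}\,e$. The coefficients (2.1) of the second vanish when $i,j>s$, and are otherwise bounded by $(|\alpha_i-\beta_j|+\varepsilon)|\langle p_i,q_j\rangle|$. Its norm is thus at most $(\sqrt{38}+\sqrt2)e$. The third has norm at most $2e$. This proves (2.6).

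For $j\le s$ we have $a\le\alpha_j\le\beta_j+\varepsilon$, so that $(a-\alpha_i)_+\le|\alpha_i-\beta_j|+\varepsilon$. The left-hand side of (2.7) is then at most $(\sqrt{38}+1)e$. □

**Proposition 2.3.** *Assume that $\mathbf{Tr}(A)\le1$. Then*
$$\big\|(I-F(B))A^{1/2}\big\|_{\mathtt{HS}}^2\le\rho R_r(A)+\zeta+60\sqrt s\,d(A,B).\tag{2.8}$$
*If $A$ is fixed and $B$ is random, with measurably chosen eigenvectors, then*
$$\Big(\mathbb E\big\|\big(F(B)-\mathbb EF(B)\big)A^{1/2}\big\|_{\mathtt{HS}}^2\Big)^{1/2}\le\sqrt{v(\rho,\zeta)}+50\sqrt{s\,\mathbb E\big(d(A,B)^2\big)}.\tag{2.9}$$

*Proof.* Keep the notation of Proposition 2.2, and put $y=R_s(A)+sb^2$. Note that $y\le R_s(A)+sa^2\le1$. The operator
$$H=A^{1/2}-(A^{1/2}-a)_+=aI-(a-A^{1/2})_+$$
satisfies $\|H\|_{\mathtt{HS}}^2=R_s(A)+sa^2$. Expanding the square, and then using (2.7) and $a\sqrt s\le1$, we obtain
$$\|H-(a-b)\Pi\|_{\mathtt{HS}}^2=y+2(a-b)\,\mathbf{Tr}\big((a-A^{1/2})_+\Pi\big)\le y+16e .$$
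By (2.6), the left-hand side of (2.8) is at most $(\sqrt{y+16e}+16e)^2$. This is at most $y+60e$ when $e\le1/60$. When $e>1/60$, the same bound holds because the left-hand side never exceeds $1$. In view of (2.5), this proves (2.8).

We turn to (2.9). Write $v=v(\rho,\zeta)$, $z_i=(a-\alpha_i)_+$ and $Z_m=(\sum_{i\le m}z_i^2)^{1/2}$. We first show that for every $m\ge1$,
$$(a-b)^2\,\frac{s(m-s)}m\le\Big(\sqrt v+3\sqrt{s/m}\;Z_m\Big)^2.\tag{2.10}$$
We may assume that $m>s$. Since $a\le\alpha_i+z_i$, the triangle inequality gives
$$a\sqrt m\le1+Z_m,\qquad a\sqrt{W_m}\le b+\Big(\sum_{s<i\le m}w_iz_i^2\Big)^{1/2}.$$
The last sum vanishes if $m=s+1$, because $z_{s+1}=0$. Otherwise, $w_i$ is non-increasing and $z_i$ is non-decreasing for $s+2\le i\le m$. By Chebyshev's sum inequality, the sum is then at most $Z_m^2/(m-s-1)\le2Z_m^2/(m-s)$. In both cases,
$$0\le a-b\le\big(1-\sqrt{W_m}\big)\frac{1+Z_m}{\sqrt m}+\frac{\sqrt2\,Z_m}{\sqrt{m-s}} .$$
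Multiplying by $\sqrt{s(m-s)/m}$ proves (2.10).

Next, we bound the variance of $\Pi$ by an average of the numbers $s(m-s)/m$. Let $x_i=\mathbb E\langle p_i,\Pi p_i\rangle\in[0,1]$, so that $\sum_ix_i=s$. For $0<t<1$, let $m(t)$ be the number of indices such that $x_i>t$. Draw $t$ and $t'$ independently from the probability density $m(t)/s$, and put $M=\max\{m(t),m(t')\}$. Then
$$\sum_ix_i^2=\int_0^1\!\!\int_0^1\min\{m(t),m(t')\}\,dt\,dt'=\mathbb E\Big(\frac{s^2}M\Big),$$
and consequently
$$\mathbb E\|\Pi-\mathbb E\Pi\|_{\mathtt{HS}}^2=s-\|\mathbb E\Pi\|_{\mathtt{HS}}^2\le s-\sum_ix_i^2=\mathbb E\Big(\frac{s(M-s)}M\Big).$$
As $z_i$ is non-decreasing, $Z_{m(t)}^2\le\sum_{i:x_i>t}z_i^2$. Therefore, by (2.7),
$$\mathbb E\Big(\frac sMZ_M^2\Big)\le2\int_0^1Z_{m(t)}^2\,dt\le2\sum_ix_iz_i^2=2\,\mathbb E\big\|(a-A^{1/2})_+\Pi\big\|_{\mathtt{HS}}^2\le128\,\mathbb E(e^2).$$
Applying (2.10) to $M$ and using Minkowski's inequality, we find
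$$(a-b)\big(\mathbb E\|\Pi-\mathbb E\Pi\|_{\mathtt{HS}}^2\big)^{1/2}\le\sqrt v+34\sqrt{\mathbb E(e^2)} .$$
The term $(A^{1/2}-a)_+$ in (2.6) is not random, and the remainder adds at most $16\sqrt{\mathbb E(e^2)}$ to the standard deviation. This proves (2.9). □

## 3. The statistical trade-off between accuracy and stability

Let $\mathcal P_\kappa$ be the set of laws on $\mathcal H$ such that
$$\mathbf{Tr}(G)\le1,\qquad\mathbb E\big(\langle u,X\rangle^4\big)\le\kappa\,\mathbb E\big(\langle u,X\rangle^2\big)^2,\quad u\in\mathcal H .$$
Up to a change of scale, this is the class considered in [11]. We take $\kappa\ge3$, so that it contains the centered Gaussian laws of trace at most one. We identify $\mathbb R^m$ with the span of the $m$ first vectors of a fixed orthonormal basis.

An *estimator of dimension $s$* is a jointly measurable function $\widehat T(x)\in\mathcal H$ of the point $x$, of the sample and of an independent random seed. We require that, for each sample and seed, the values $\widehat T(x)$ span a subspace of dimension at most $s$. This covers projections, spectral filters, arbitrary encoders followed by a linear decoder, and quantizers with $s$ centers.

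The risk and the variance are given by (1.1), where $\widehat T'$ is an independent copy of $\widehat T$. Equivalently, $\mathcal V=\mathbb E\|\widehat T(X)-\overline T(X)\|^2$, with $\overline T(x)=\mathbb E\,\widehat T(x)$. When $\widehat T$ is linear,
$$\mathcal R=\mathbb E\big\|(I-\widehat T)G^{1/2}\big\|_{\mathtt{HS}}^2,\qquad\mathcal V=\mathbb E\big\|(\widehat T-\mathbb E\widehat T)G^{1/2}\big\|_{\mathtt{HS}}^2.\tag{3.1}$$

For the upper bounds we need an estimate of $G$ that is accurate for the distance $d$. The following variant of [11, Proposition 3.1] and [12] is proved in Appendix A.

**Proposition 3.1.** *There is a nonnegative finite rank estimator $\widehat G$, depending only on $\kappa$ and on the sample, with the following properties on $\mathcal P_\kappa$. For every integer $1\le t\le n/(C\kappa)$, with probability at least $1-2\exp(-t)$,*
$$d(G,\widehat G)^2\le C\kappa\,\frac{1+t\|G\|_\infty}n .$$
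*Moreover, $\mathbb E\big(d(G,\widehat G)^2\big)\le C\kappa/n$.*

For the lower bounds we use three simple facts.

First, for laws on $\mathbb R^m$, we may assume that
$$\widehat T(x)\in\mathbb R^m\quad\text{and}\quad\|\widehat T(x)\|\le\|x\|.\tag{3.2}$$
To see this, project $\widehat T(x)$ on $\mathbb R^m$, and then on the centered ball of radius $\|x\|$. Both operations are $1$-Lipschitz and fix $x$. They increase neither $\mathcal R$, nor $\mathcal V$, nor the dimension of the estimator.

Second, let $Y$ be a real or complex random $m\times m$ matrix of rank at most $s$, with $\mathbb EY=cI$ and $c\ge0$. Since $|\mathbf{Tr}(Y)|^2\le s\|Y\|_{\mathtt{HS}}^2$,
$$\mathbb E\|Y\|_{\mathtt{HS}}^2\ge\frac{c^2m^2}s,\qquad\mathbb E\|Y-cI\|_{\mathtt{HS}}^2\ge\frac{c^2m(m-s)}s.\tag{3.3}$$
This is the simplest case of the variance bound for unbiased low rank approximations [3].

Third, if $\mathcal K$ is a nonempty compact convex subset of a Euclidean space and $g$ is a continuous vector field on $\mathcal K$, there is $D\in\mathcal K$ such that
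$$\langle g(D),D\rangle=\min_{D'\in\mathcal K}\langle g(D),D'\rangle.\tag{3.4}$$
This lemma of Hartman and Stampacchia [13] follows from Brouwer's theorem, applied to the map sending $D$ to the projection of $D-g(D)$ on $\mathcal K$.

On the isotropic Gaussian law of trace one in $\mathbb R^m$, the empirical projection of rank $s$ multiplied by $\theta$ has risk $1-\frac sm+\frac sm(1-\theta)^2$ and variance $\theta^2s(m-s)/m^2$. An estimator can do better on this law, by favoring some fixed directions. We show that doing so only moves the difficulty to another law.

**Proposition 3.2.** *Let $n\ge1$, $m>s$ and $\eta>0$. For any estimator of dimension $s$, there are $\theta\ge0$ and a centered Gaussian law of trace one on $\mathbb R^m$ under which*
$$\mathcal R\ge1-\frac sm+\frac sm(1-\theta)^2-\eta,\qquad\mathcal V\ge\theta^2\,\frac{s(m-s)}{m^2}.$$

*Proof.* Assume (3.2). Let $S$ be a positive definite matrix with $\|S\|_{\mathtt{HS}}=1$, and let the data have the law of $X=SZ$, where $Z$ is standard Gaussian in $\mathbb R^m$. Define
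$$\widehat M=\mathbb E\big(\widehat T(SZ)Z^\top\,\big|\,\text{sample, seed}\big),\qquad M(S)=\mathbb E\widehat M=\mathbb E\big(\widehat T(X)X^\top\big)S^{-1}.$$
The matrix $\widehat M$ has rank at most $s$. Bessel's inequality, for the orthonormal system formed by the coordinates of $Z$, gives
$$\|\widehat M\|_{\mathtt{HS}}\le1,\qquad\mathcal R\ge\mathbb E\|S-\widehat M\|_{\mathtt{HS}}^2,\qquad\mathcal V\ge\mathbb E\|\widehat M-M(S)\|_{\mathtt{HS}}^2.\tag{3.5}$$
The map $S\mapsto M(S)$ is continuous. This follows from (3.2) and dominated convergence, applied to the Gaussian density of $(X_1,\dots,X_n,X)$, and needs no regularity of the estimator.

Let $\mathcal K$ be the set of nonnegative symmetric matrices of trace one. Put $\tau=\eta/(2m)$ and
$$S(D)=\frac{D+\tau I}{\|D+\tau I\|_{\mathtt{HS}}},\qquad D\in\mathcal K .$$
Choose $D$ satisfying (3.4) for $g(D)=M(S(D))$, and write $S=S(D)$ and $M=M(S)$. Then
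$$\langle M,D\rangle=\min_{\|u\|=1}\langle u,Mu\rangle .$$
Let $c$ be the positive part of this number. Since $\|D+\tau I\|_{\mathtt{HS}}\ge m^{-1/2}$ and $\mathbf{Tr}(M)\le\sqrt m$,
$$\langle M,S\rangle\le c\sqrt m+\tau m.\tag{3.6}$$

If $c>0$, then $\|Mu\|\ge c\|u\|$ for all $u$, so that $cM^{-1}$ is a contraction. Applying (3.3) to $Y=cM^{-1}\widehat M$ yields
$$\mathbb E\|\widehat M\|_{\mathtt{HS}}^2\ge\frac{c^2m^2}s,\qquad\mathbb E\|\widehat M-M\|_{\mathtt{HS}}^2\ge\frac{c^2m(m-s)}s .$$
These inequalities are trivial if $c=0$. Set $\theta=cm^{3/2}/s$. With (3.5), the second inequality is the claimed bound on $\mathcal V$. With (3.5) and (3.6), the first gives $\mathcal R\ge1-2\theta s/m+\theta^2s/m-\eta$, as required. □

**Proposition 3.3** (Main result)**.** *Let $1\le r\le s$, $\rho\ge1$, $\zeta\ge0$ and $n\ge1$.*

1. *Suppose that an estimator of dimension $s$ satisfies $\mathcal R\le\rho R_r(G)+\zeta$ for all centered Gaussian laws of trace one on $\mathbb R^{2s}$. Then, over these laws,*
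$$\sup\mathcal V\ge v(\rho,\zeta).$$
2. *The linear estimator $F(\widehat G)$ has dimension $s$ and satisfies, for every law in $\mathcal P_\kappa$,*
$$\mathcal R\le\rho R_r(G)+\zeta+C\sqrt{\frac{\kappa s}n},\qquad\sqrt{\mathcal V}\le\sqrt{v(\rho,\zeta)}+C\sqrt{\frac{\kappa s}n}.$$

*Proof.* Both factors in (1.3) are non-increasing for $m\ge2s$, so the maximum is reached at some $m\le2s$. Apply Proposition 3.2 with this $m$. The law obtained has $R_r(G)\le1-r/m$, so that
$$(1-\theta)^2\le\frac{\rho(m-r)+\zeta m-(m-s)}s+\frac{\eta m}s .$$
If $v(\rho,\zeta)>0$, the first fraction equals $W_m$, and $\theta\ge1-\sqrt{W_m+\eta m/s}$. Letting $\eta$ tend to zero proves the first statement.

The second follows from (3.1), Proposition 2.3 with $A=G$ and $B=\widehat G$, and Proposition 3.1. □

Let $V_n(\rho,\zeta)$ be the infimum of $\sup_{\mathcal P_\kappa}\mathcal V$ over the estimators of dimension $s$ that satisfy (1.2) on $\mathcal P_\kappa$. With $\delta_n=C\sqrt{\kappa s/n}$, we have proved that
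$$\sqrt{v(\rho,\zeta+\delta_n)}\le\sqrt{V_n(\rho,\zeta+\delta_n)}\le\sqrt{v(\rho,\zeta)}+\delta_n .$$
It follows from (1.3) that $|\sqrt{v(\rho,\zeta)}-\sqrt{v(\rho,\zeta')}|\le\sqrt{|\zeta-\zeta'|}$. The two bounds therefore match as soon as $\kappa s/n$ tends to zero, uniformly in all the other parameters.

*Remark* 3.1. The estimator $\widehat G$ is not claimed to be computable in polynomial time. For Gaussian data, the empirical Gram operator $\overline G$ already satisfies $\mathbb E\big(d(G,\overline G)^2\big)\le C/n$, by the matrix deviation inequality of [17]. Proposition 2.3 then shows that the optimal trade-off is reached by one singular value decomposition of the data, followed by (2.4).

*Remark* 3.2. Fixing the seed once and for all does not avoid the lower bound, since this defines a deterministic estimator. The bad law then depends on the seed. We make no claim about the model of [15], in which the law is chosen first and the two runs share a fresh random seed.

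When (1.4) holds, $W_{s+1}=1$ and the threshold is $b(B)=\beta_{s+1}$. The map $F$ then no longer depends on $r$, $\rho$ or $\zeta$, and we call it $F_\star$. It is given by functional calculus with the function $\lambda\mapsto\big(1-\sqrt{\lambda_{s+1}/\lambda}\big)_+$, taken to be zero at the origin.

**Corollary 3.1.** *Let $1\le t\le n/(C\kappa)$ be an integer, and put $\varepsilon_t=C\sqrt{\kappa s(1+t\|G\|_\infty)/n}$. For every law in $\mathcal P_\kappa$, with probability at least $1-2\exp(-t)$,*
$$\mathbb E\Big(\big\|F_\star(\widehat G)X-F_\star(G)X\big\|^2\,\Big|\,X_1,\dots,X_n\Big)^{1/2}\le\varepsilon_t,$$
$$\mathbb E\Big(\big\|X-F_\star(\widehat G)X\big\|^2\,\Big|\,X_1,\dots,X_n\Big)^{1/2}\le\min_{1\le r\le s}\Big(\frac{s+1}{s+1-r}\,R_r(G)\Big)^{1/2}+\varepsilon_t .$$
*Moreover, $\mathcal V\le C\kappa s/n$.*

*Proof.* Here $a=b$ and $F_\star(G)G^{1/2}=(G^{1/2}-a)_+$. The first inequality is thus (2.6) combined with Proposition 3.1. Also $\|(I-F_\star(G))G^{1/2}\|_{\mathtt{HS}}^2=R_s(G)+sa^2$, so that the second follows from the triangle inequality and (2.5), with $\rho=(s+1)/(s+1-r)$ and $\zeta=0$. The last claim is Proposition 3.3 with $v=0$. □

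The rate $s/n$ cannot be improved. The argument is of Cramér–Rao type, and resembles the tracing arguments of [8].

**Proposition 3.4.** *Suppose that an estimator of dimension $s$ satisfies $\mathcal R\le\rho R_r(G)+1/8$ for all centered Gaussian laws of trace at most one. Then, over these laws,*
$$\sup\mathcal V\ge\frac r{128\,\rho\,n}.$$
*In particular, if this holds with $\rho=(s+1)/(s+1-r)$ for $r=\lceil s/2\rceil$, then $\sup\mathcal V\ge s/(512\,n)$.*

*Proof.* Call $V$ the supremum. We work in $\mathbb R^N$, assume (3.2), and let $N$ tend to infinity with all other parameters fixed. Put $\nu=1/(8\rho)$ and $\sigma^2=\nu/N$. Let $\Theta$ be an $N\times r$ matrix with independent centered Gaussian entries of variance $1/(2rN)$, and let
$$X_i=\Theta Z_i+\sigma Y_i,\qquad0\le i\le n,$$
where $Z_i\in\mathbb R^r$ and $Y_i\in\mathbb R^N$ are standard Gaussian, independent of each other and of $\Theta$.

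Given $\Theta$, this is a Gaussian sample with $G=\Theta\Theta^\top+\sigma^2I$ and $R_r(G)\le\nu$. The trace of $G$ tends to $1/2+\nu<1$ in $L^2$. By (3.2), $\mathcal R$ and $\mathcal V$ are at most $4\mathbf{Tr}(G)$. Their averages over $\Theta$ are therefore at most $1/4+o(1)$ and $V+o(1)$ respectively.

Let $U=\widehat T(X_0)$, the estimator being computed from $X_1,\dots,X_n$. Then $\mathbb E\|U\|^2\le1$ and
$$2\,\mathbb E\langle U,X_0\rangle\ge\mathbb E\|X_0\|^2-\mathbb E\|X_0-U\|^2\ge1/4-o(1).\tag{3.7}$$
Consider $\Xi=2rN\Theta-\sigma^{-1}\sum_{i=0}^nY_iZ_i^\top$. Given $Z_0,\dots,Z_n$, it is centered, jointly Gaussian with $(X_0,\dots,X_n)$ and uncorrelated with it. Hence $\mathbb E\langle U,\Xi Z_0\rangle=0$, which can be written as
$$\mathbb E\langle U,X_0\rangle=\mathbb E\Big[\Big(\sigma+\frac{\|Z_0\|^2}{2rN\sigma}\Big)\langle U,Y_0\rangle\Big]+\frac1{2rN\sigma}\,\mathbb E\Big\langle U,\sum_{i=1}^n\langle Z_i,Z_0\rangle Y_i\Big\rangle .$$
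The vector $U$ lies in a subspace of dimension at most $s$ that is independent of $(Y_0,Z_0)$. Replacing $Y_0$ by its projection on this subspace and using the Cauchy–Schwarz inequality, we see that the first term is $O(N^{-1/2})$.

In the second term, we may subtract $\mathbb E(U\mid\Theta,X_0)$ from $U$, because $Y_1,\dots,Y_n$ are centered and independent of $(\Theta,X_0,Z_0,\dots,Z_n)$. The sum has expected squared norm $nrN$, so that this term is at most
$$\frac{\sqrt{(V+o(1))\,nrN}}{2rN\sigma}=\frac12\sqrt{\frac{(V+o(1))\,n}{r\nu}} .$$
Comparing with (3.7) gives $V\ge r\nu/(16n)$. For the last claim, note that $\rho\le2$ when $r=\lceil s/2\rceil$. □

## Appendix A: Estimating the standard deviation in every direction

We prove Proposition 3.1 by applying the Gaussian PAC-Bayesian smoothing of Catoni and Giulini [5, 12] to medians of means, at all block sizes at once.

Write $N_B(u)=\|B^{1/2}u\|$. For $1\le k\le n$, form $k$ disjoint blocks of $\ell=\lfloor n/k\rfloor\ge n/(2k)$ observations, with empirical Gram operators $G_1,\dots,G_k$. Let $\mu_k(u)$ be the $\lceil k/2\rceil$-th smallest of the numbers $\langle u,G_ju\rangle$.

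**Lemma A.1.** *There is a numerical constant $L\ge1$ such that, for every law in $\mathcal P_\kappa$, with probability at least $1-\exp(-k)$, for all unit vectors $u$,*
$$\big|\mu_k(u)-N_G(u)^2\big|\le L\sqrt{\kappa k/n}\,\big(N_G(u)^2+1/k\big).\tag{A.1}$$

*Proof.* It is enough to treat $u\in\mathbb R^m$ for each $m$. Indeed, the corresponding events decrease with $m$, and both sides are continuous in $u$.

Put $K=\exp(25)$ and $Q_j(\theta,\theta')=\langle\theta,(G_j-G)\theta'\rangle$. Let $I_j(\theta,\theta')$ be the indicator of
$$|Q_j(\theta,\theta')|>K\sqrt{\kappa/\ell}\;N_G(\theta)N_G(\theta').$$
The variance of $Q_j(\theta,\theta')$ is at most $\kappa N_G(\theta)^2N_G(\theta')^2/\ell$. Thus $\mathbb EI_j\le K^{-2}$ and $\mathbb E\exp(50I_j)\le2$.

Under $\pi_u$, let $\theta$ and $\theta'$ be independent Gaussian vectors of $\mathbb R^m$ with mean $u$ and covariance $I/k$. By Markov's inequality, with probability at least $1-\exp(-k)$,
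$$\log\int\exp\Big(50\sum_jI_j\Big)d\pi_0\le k(1+\log2).$$
For a unit vector $u$, the Kullback–Leibler divergence of $\pi_u$ from $\pi_0$ equals $k$. On the above event, the Donsker–Varadhan inequality gives $\sum_j\int I_j\,d\pi_u\le3k/50$ for all such $u$.

Call the block $j$ bad for $u$ if
$$|Q_j(u,u)|>K\sqrt{\kappa/\ell}\,\big(N_G(u)+4/\sqrt k\big)^2 .$$
By the symmetry of $\theta$ and then of $\theta'$ about $u$, we have $|Q_j(\theta,\theta')|\ge|Q_j(u,u)|$ with $\pi_u$-probability at least $1/4$. Since $\int N_G(\theta-u)^2d\pi_u\le1/k$, each of $N_G(\theta)$ and $N_G(\theta')$ exceeds $N_G(u)+4/\sqrt k$ with probability at most $1/16$. A bad block therefore has $\int I_j\,d\pi_u\ge1/8$.

There are consequently at most $24k/50<k/2$ bad blocks. This gives (A.1) with $L=17\sqrt2\,K$. □

*Proof of Proposition 3.1.* Fix a sequence of nonnegative finite rank operators of trace at most one, dense for the operator norm among all nonnegative operators of trace at most one. Say that $B$ passes test $k$ if (A.1) holds for all unit $u$, with $N_B$ in place of $N_G$ and $2L$ in place of $L$.

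Let $k_0\le n$ be the least integer such that some term of the sequence passes the tests $k_0,\dots,n$, and let $\widehat G$ be the first such term. If there is no such integer, put $\widehat G=0$. This estimator is measurable and takes countably many values.

With probability at least $1-2\exp(-t)$, (A.1) holds for all $t\le k\le n$. Every $B$ close enough to $G$ then passes these tests, and so does $\widehat G$. Fix a unit vector $u$, and put
$$x=\max\{N_G(u),N_{\widehat G}(u)\},\qquad\Delta=|N_G(u)-N_{\widehat G}(u)|.$$
If $x^2\le1/n$, then $\Delta^2\le1/n$. Otherwise, take $k=\max\{t,\lceil x^{-2}\rceil\}\le n$, so that $1\le kx^2\le1+tx^2$. Then
$$x\Delta\le\big|N_G(u)^2-N_{\widehat G}(u)^2\big|\le6L\sqrt{\kappa k/n}\;x^2,$$
and hence $\Delta\le6L\sqrt{\kappa/n}\,(1+\sqrt t\,x)$. Now $x\le\|G\|_\infty^{1/2}+\Delta$. With $C_0=288L^2$ and $t\le n/(C_0\kappa)$, we deduce that $\Delta^2\le C_0\kappa(1+t\|G\|_\infty)/n$.

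Finally, $d(G,\widehat G)\le1$ always. The bound $\mathbb P\big(d(G,\widehat G)^2>2C_0\kappa t/n\big)\le2\exp(-t)$ therefore holds for every integer $t\ge1$. Summing over $t$ gives the bound in expectation. □

## Appendix B: Nonlinear decoders and clusters

We first show that the threshold (1.4) is not due to the linearity of the decoder. Consider an estimated encoder $\widehat\varphi:\mathcal H\to\mathbb R^s$ and an estimated decoder $\widehat\psi:\mathbb R^s\to\mathcal H$. To fix the scale, assume that $\widehat\psi$ is $1$-Lipschitz. Assume that $\widehat\varphi$ is $\Lambda$-Lipschitz, where $\Lambda$ is arbitrary and may depend on $n$.

Let $\mathcal R$ be the risk of $\widehat\psi\circ\widehat\varphi$. We measure the fluctuations of the distances between represented points by
$$\mathcal D=\mathbb E\sup_{\|x\|,\|y\|\le1}\Big|\,\|\widehat\varphi(x)-\widehat\varphi(y)\|-\|\widehat\varphi'(x)-\widehat\varphi'(y)\|\,\Big|,$$
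where $\widehat\varphi'$ is an independent copy of $\widehat\varphi$.

**Proposition B.1.** *Let $\kappa>s+1$ and $\eta>0$. For any $n$ and any such estimator, there is a law in $\mathcal P_\kappa$, carried by the unit sphere of $\mathbb R^{s+1}$, under which*
$$\mathcal R\ge\Big(1-\frac{s+1}\kappa\Big)\Big(1-\frac{\mathcal D}2-\eta\Big)_+^2 .$$

*Proof.* Let $x_1,\dots,x_N$ be an $(\eta/\Lambda)$-net of the sphere, and put $\gamma=(s+1)/\kappa$. For a probability vector $\pi$, let $P_\pi$ give mass $(1-\gamma)\pi_j/2$ to each of $\pm x_j$, and spread the remaining mass $\gamma$ evenly over the signed basis vectors of $\mathbb R^{s+1}$. For unit $u\in\mathbb R^{s+1}$, we have $\mathbb E\langle u,X\rangle^4\le\mathbb E\langle u,X\rangle^2$ and $\mathbb E\langle u,X\rangle^2\ge1/\kappa$. Hence $P_\pi\in\mathcal P_\kappa$.

Put $\widehat g_j=\|\widehat\varphi(x_j)-\widehat\varphi(-x_j)\|$. Its expectation $g_j(\pi)$ under $P_\pi$ is a polynomial in $\pi$. By (3.4), we can choose $\pi$ such that
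$$\sum_j\pi_jg_j(\pi)=\min_jg_j(\pi)=:c .$$
By the Borsuk–Ulam theorem, $\widehat\varphi'$ takes the same value at two antipodal points. There is thus a first index $J$ such that $\widehat g\,'_J\le2\eta$. As $J$ is independent of $\widehat\varphi$,
$$\mathcal D\ge\mathbb E(\widehat g_J-\widehat g\,'_J)\ge c-2\eta .$$
The reconstructions of $x_j$ and $-x_j$ are at distance at most $\widehat g_j$, so the mean of their squared errors is at least $(1-\widehat g_j/2)_+^2$. Jensen's inequality gives $\mathcal R\ge(1-\gamma)(1-c/2)_+^2$. □

The law obtained has $R_r(G)\le1-r/(s+1)$. If (1.4) fails and $\kappa$ is large enough, (1.2) therefore forces $\sup\mathcal D$ to exceed a positive constant independent of $n$.

Conversely, suppose that (1.4) holds. For $h>0$, define $F_h(B)$ by applying $\beta\mapsto(1-(\beta_{s+1}+h)/\beta)_+$ to $B^{1/2}$. This function is $(1/h)$-Lipschitz both in $\beta$ and in $\beta_{s+1}$. By (2.1) and Proposition 2.1,
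$$\|F_h(\widehat G)-F_h(G)\|_{\mathtt{HS}}\le8\sqrt s\,d(G,\widehat G)/h .$$
By (2.5), $\|(I-F_h(G))G^{1/2}\|_{\mathtt{HS}}\le\sqrt{\rho R_r(G)+\zeta}+\sqrt s\,h$. Take $h=n^{-1/4}$, and encode $x$ by the coordinates of $F_h(\widehat G)x$ in an orthonormal basis of its range. Both $\mathcal D$ and the excess over (1.2) then tend to zero uniformly on $\mathcal P_\kappa$.

We end with clustering, the application that motivated [11]. For linear representations, the price of stability disappears as $s/r$ grows. For quantizers it does not, whatever preprocessing is used.

**Proposition B.2.** *Let $\widehat T$ take at most $k$ values for each sample and seed, and let $n\ge1$ and $\eta>0$. Identify $\mathbb R^{4k}$ with $\mathbb C^{2k}$. For a unit vector $u\in\mathbb C^{2k}$, let $P_u$ be the law of $zu+Y$. Here $z$ is uniform on the unit circle, and $Y$ is an independent centered isotropic Gaussian vector of $\mathbb R^{4k}$ with $\mathbb E\|Y\|^2=\eta^2$. Then there is $u$ such that, under $P_u$,*
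$$\mathcal V\ge\frac{(1-\sqrt{\mathcal R}-\eta)_+^2}{8k^3}.$$

*Proof.* Let $\xi$ be the complex coordinate of $\widehat T(X)$ along $u$, projected on the closed unit disc. For $j\in\mathbb Z$, the function $g_j(\xi)=|\xi|\exp(\mathrm ij\arg\xi)$ is $\max\{1,|j|\}$-Lipschitz. Put $h_j(u)=\mathbb E\,g_j(\xi)$, the expectation being taken under $P_u$.

The function $h_j$ is continuous, because $P_u$ is continuous in total variation and $\xi$ is bounded and continuous in $u$. The law $P_u$ is unchanged when $u$ is multiplied by a complex number $\omega$ of modulus one, so that $h_j(\omega u)=\omega^{-j}h_j(u)$. Thus $(h_1,\dots,h_{2k-1})$ is a section of a sum of line bundles over $\mathbb{CP}^{2k-1}$, with Euler number $\pm(2k-1)!$. It must vanish at some $u$, which we fix.

Consider the $2k\times2k$ random matrix $H$ with entries
$$H_{jl}=\mathbb E\big(g_{j-l}(\xi)\mid\text{sample, seed}\big).$$
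Each value of $\xi$ contributes a matrix of rank at most one, so that $H$ has rank at most $k$. By the choice of $u$, $\mathbb EH=cI$, where
$$c=\mathbb E|\xi|\ge1-\mathbb E|\xi-z|\ge1-\sqrt{\mathcal R}-\eta .$$
Each entry of $H$ has variance at most $(2k)^2\mathcal V$. By (3.3), $2kc^2\le(2k)^4\mathcal V$. □

Under every $P_u$, the quantizer with $r$ equally spaced centers on the circle has error at most $(\pi/r+\eta)^2$. On the other hand, fix any $k$ and consider a sequence of estimators with $k$ centers whose variance tends to zero uniformly in $u$. Its worst-case risk is asymptotically at least $(1-\eta)^2$, which for small $\eta$ is essentially the risk of a single center at the origin.
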